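\documentclass{amsart}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{enumitem}

\newtheorem*{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\trace}{trace}
\def\va{\mathbf{a}}
\def\vb{\mathbf{b}}
\def\vc{\mathbf{c}}
\def\ve{\mathbf{e}}
\def\vg{\mathbf{g}}
\def\vn{\mathbf{n}}
\def\vu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\vx{\mathbf{x}}
\def\vy{\mathbf{y}}

\title[The Exact Tolerance of Quantile Randomized Kaczmarz to Random Corruption]{The Exact Tolerance of Quantile Randomized Kaczmarz to Random Time-Varying Corruption}
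\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Coria, Haddock and Pacheco showed that the Quantile Randomized Kaczmarz (QRK) method converges up to a horizon under time-varying noise and corruption, provided that the corrupted fraction is very small. They asked whether a fraction near $50\%$ is possible when the corrupted indices are random. For tall Gaussian systems and corruption values drawn from any law $\nu$, we prove that the exact threshold is
\[
\beta^*(\nu)=\Big(1+\sup_{s>0}\int \big(2c^2/s^2-1\big)e^{-c^2/(2s^2)}\,d\nu(c)\Big)^{-1}.
\]
Below it, QRK with a suitable quantile converges at the randomized Kaczmarz rate, up to a constant factor, whatever the condition number. The noise may be adversarial, and the horizon depends on a single order statistic of it. Above the threshold, QRK stalls for $\exp(\Omega(\sqrt n))$ iterations for every quantile. The threshold is $0.4659\ldots$ for the worst law, $0.7860\ldots$ for Gaussian values, and $1$ for some laws. For arbitrary matrices and adversarial corruption, we also weaken the hypothesis of the earlier theorem, improve its rate, and remove the $\ell_1$ term from its horizon.
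\end{abstract}

\maketitle

\section{Introduction}
Overdetermined linear systems in imaging, sensing and learning are often too large to factor, and are solved instead by iterations that use one equation at a time. The randomized Kaczmarz method~\cite{SV} is the standard example. A single grossly wrong measurement can undo all of its progress. The \emph{quantile randomized Kaczmarz (QRK)} method~\cite{HNRS,Ste} guards against this by projecting only onto equations whose residuals are among the smallest.

When measurements are read repeatedly, their errors may differ from one reading to the next. Coria, Haddock and Pacheco~\cite{CHP} proved that QRK withstands such time-varying errors. Their theorem treats the worst case, and for Gaussian matrices conditions of its type allow only about half a percent of the equations to be corrupted~\cite{Ste}. In experiments with randomly placed corruption, the method tolerates far more. Whether a fraction near $50\%$ can be proved for random indices is left open in~\cite[Section 4]{CHP}. The problem goes back to Steinerberger~\cite[Question 2]{Ste}, who asked for the largest tolerable fraction of random corruption on Gaussian matrices, and whether it exceeds $50\%$.

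We compute this fraction for every law of the corruption values. It is always at least $1/(1+4e^{-5/4})\approx 46.6\%$, with equality for corruptions of constant size. For Gaussian values, the example proposed in~\cite{Ste}, it is about $78.6\%$. The main difficulty in showing that these numbers are exact is to rule out every quantile at once. We do this by showing that the expected change in the squared error, suitably normalized, is a subsolution of the radial heat equation in five dimensions. The maximum principle then shows that small quantiles are the most robust.

\subsection{Problem set-up}\label{subsec:problem}
Let $A\in\R^{m\times n}$ have rank $n$, and let $\vb=A\vx^*$. In iteration $k=0,1,\dots$ the solver sees only
\[
\vb^{(k)}=\vb+\vn^{(k)}+\vc^{(k)} .
\]
The corruption $\vc^{(k)}$ has support $C_k$ with $|C_k|\le\beta m$, where $0<\beta<1$. The noise $\vn^{(k)}$ is arbitrary throughout the paper. It may depend on $A$, on all earlier iterations and on $\vc^{(k)}$. Both vectors are fixed before the solver samples its row in iteration $k$.

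\subsection{Organization}
Section~\ref{subsec:related} reviews earlier results. Sections~\ref{subsec:notation} and~\ref{subsec:QRK} fix the notation, the models and the method, and Section~\ref{subsec:contributions} states our results. All proofs are in Section~\ref{sec:theory}. Section~\ref{sec:conclusion} describes what remains open.

\subsection{Related work}\label{subsec:related}
On a consistent system, randomized Kaczmarz reduces the expected squared error by the factor $1-\sigma_{\min}^2(A)/\|A\|_F^2$ in each step~\cite{SV}. With noise it does so up to a \emph{convergence horizon}~\cite{Nee}. Haddock, Needell, Rebrova and Swartworth~\cite{HNRS} introduced QRK and proved convergence for a class of random matrices when $\beta$ is small. Steinerberger~\cite{Ste} gave a deterministic condition, which yields $\beta\approx0.0056$ for Gaussian matrices under a random matrix heuristic. Jarman and Needell~\cite{JN} added static noise.

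Our starting point is~\cite[Theorem 1.4]{CHP}. For a quantile $\beta<q<1-\beta$, it assumes that a rate parameter $\varphi=\varphi(A,q,\beta)$ is positive and concludes that
\begin{equation}\label{eq:CHP}
\E\|\vx^{(k+1)}-\vx^*\|^2\le(1-p\varphi)^{k+1}\|\vx^{(0)}-\vx^*\|^2+p\sum_{j=0}^k(1-p\varphi)^{k-j}\Big(\frac{\|\vn^{(j)}\|^2}{(q-\beta)m}+\zeta\|\vn^{(j)}\|_1^2\Big).
\end{equation}
Here $p$ is the probability of making an update and $\zeta=\zeta(A,q,\beta)>0$. For static perturbations, Battaglia and Ma~\cite{BM} obtained a horizon in terms of $\|\vn\|_\infty$, and deduced one in terms of an order statistic of the total perturbation. Shvaiko and Rebrova~\cite{SR} remove the horizon for centered noise by averaging and re-querying equations, when the corruption is sufficiently sparse and large. Cai, Chen, Ma and Wu~\cite{CCMW} determine how many residuals are needed to estimate the quantile.

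The closest work on the tolerable fraction is that of Battaglia, Cai, Chen, Ma, Needell and Wu~\cite{BCCMNW}. They study a noiseless streaming model, with fresh rows uniform on the sphere and a subsampled quantile. By estimating the one-step expectation directly, they reach $\beta\approx0.069$ when the values are chosen with knowledge of the corrupted rows, and $\beta\approx0.32$ when they are not. These are sufficient conditions, and the second is the best earlier guarantee we know for QRK under random corruption. We also work with the one-step expectation, but for a fixed matrix with $m=O(n)$ rows and the full quantile.

For a different method, averaged stochastic gradient descent on the $\ell_1$ loss, Pesme and Flammarion~\cite{PF} allow any fraction of oblivious corruption, with a sublinear rate. The observation that Gaussian rows smooth such corruption is central there, and we use it as well.

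\subsection{Notation and assumptions}\label{subsec:notation}
We write $[m]=\{1,\dots,m\}$, $\va_i$ for the $i$th row of $A$, and $\ve^{(k)}=\vx^{(k)}-\vx^*$. A subscript $S\subset[m]$ restricts a matrix or vector to the rows in $S$. Unmarked norms are Euclidean or operator norms. As in~\cite{Ste,CHP},
\[
\sigma_{q-\beta,\min}(A)=\min_{|S|=\lfloor(q-\beta)m\rfloor}\ \min_{\|\vx\|=1}\|A_S\vx\| .
\]
The letter $g$ denotes a standard normal variable, with density $\gamma$ and distribution function $\Phi$. The empirical law of $\vc\in\R^m$ is $\mu_\vc=\frac1m\sum_i\delta_{c_i}$. The Kolmogorov distance $d_K$ between two laws is the uniform distance between their distribution functions.

\begin{definition}\label{def:params}
Let $\mu$ be a probability law on $\R$, let $Z\sim\mu$ be independent of $g$, and let $s>0$ and $0<q<1$. Let $Q_q(\mu,s)$ be the unique solution $Q$ of $\Prob(|sg-Z|\le Q)=q$. We define the drift
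\[
\Delta_q(\mu,s)=s^{-2}\,\E\big[(Z^2-s^2g^2)\,\one\{|sg-Z|\le Q_q(\mu,s)\}\big],
\]
and a quantity that governs the drift for small $q$,
\[
\Lambda(\mu,s)=\E H(Z/s),\qquad H(x)=(2x^2-1)e^{-x^2/2}.
\]
For a law $\nu$ on $\R\setminus\{0\}$, we define the threshold
\[
\beta^*(\nu)=\frac1{1+\sup_{s>0}\Lambda(\nu,s)} .
\]
\end{definition}

Both $\Delta_q(\mu,s)$ and $\Lambda(\mu,s)$ depend only on the law of $Z/s$. Since $\Lambda(\nu,s)\to0$ as $s\to0$, we have $\beta^*(\nu)\le1$.

The first assumption below is always in force. The second is used for random corruption.

\begin{assumption}\label{ass:unit}
Every row of $A$ has norm one.
\end{assumption}

\begin{assumption}\label{ass:gauss}
The rows are $\va_i=\Sigma^{1/2}\vg_i/\|\Sigma^{1/2}\vg_i\|$, where $\vg_1,\dots,\vg_m$ are independent standard Gaussian vectors and $\Sigma$ is positive definite with $\trace\Sigma=1$. We write $\lambda$ for the smallest eigenvalue of $\Sigma$.
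\end{assumption}

The number $\lambda$ is the population version of $\sigma_{\min}^2(A)/\|A\|_F^2$. For $\Sigma=I/n$ the rows are uniform on the sphere and $\lambda=1/n$.

\begin{definition}\label{def:models}
We use three models of corruption.
\begin{enumerate}[label=(\alph*)]
\item The corruption has \emph{random indices} if, conditionally on $A$ and on all earlier iterations, the law of $\vc^{(k)}$ is invariant under permutations of the coordinates.
\item It comes from a \emph{list of size $N$} if each $\vc^{(k)}$ is one of $N$ vectors that are fixed before $A$ is drawn.
\item It is \emph{$(\nu,\beta)$-random} if it has independent values of law $\nu$ on a uniformly random set of $\lfloor\beta m\rfloor$ indices, independently of $A$ and of the solver's randomness. It may be drawn once (static), or redrawn independently in every iteration.
\end{enumerate}
\end{definition}

In (a) an adversary may inspect the current iterate and choose the values, which are then scattered at random. In (b) the choice from the list may be adaptive.

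\subsection{Quantile randomized Kaczmarz}\label{subsec:QRK}
Let $\ell=\lfloor qm\rfloor\ge1$. Iteration $k$ consists of three steps.
\begin{enumerate}
\item Compute the residual $\vu=A\vx^{(k)}-\vb^{(k)}$. Let $B_k$ index its $\ell$ smallest entries in magnitude, with ties broken arbitrarily.
\item Sample $i$ uniformly from $[m]$ (QuantileRK1, \cite{HNRS}) or from $B_k$ (QuantileRK2, \cite{Ste}).
\item If $i\in B_k$, set $\vx^{(k+1)}=\vx^{(k)}-u_i\va_i$. Otherwise set $\vx^{(k+1)}=\vx^{(k)}$.
\end{enumerate}
Following~\cite{CHP}, we treat the two versions together by setting $p=\ell/m$ for the first and $p=1$ for the second.

\subsection{Main contributions}\label{subsec:contributions}
Our first result stays in the setting of~\eqref{eq:CHP}, with an arbitrary matrix and adversarial corruption.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:unit} hold, let $\beta<q<1-\beta$, and put $r=\beta/(1-q-\beta)$. Suppose that
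\[
\psi:=\frac1\ell\Big(\sigma^2_{q-\beta,\min}(A)-r\sigma_{\max}^2(A)-\sqrt{r(1+r)}\,\sigma_{\max}(A)\min\big\{\sigma_{\max}(A),2\sqrt{\beta m}\big\}\Big)>0 .
\]
Then the QRK iterates satisfy
\[
\E\|\ve^{(k+1)}\|^2\le(1-p\psi)^{k+1}\|\ve^{(0)}\|^2+p\sum_{j=0}^k(1-p\psi)^{k-j}\,\frac{\E\|\vn^{(j)}\|^2}{\ell}.
\]
\end{theorem}

\begin{remark}
Let $qm$ be an integer. By their definitions, both $\varphi$ and the rate in~\cite{Ste} are at most $(\sigma^2_{q-\beta,\min}-(2\sqrt r+r)\sigma_{\max}^2)/(qm)$. The rate in~\cite[Theorem 5]{BM} is at most $(\sigma^2_{q-\beta,\min}-2r\sigma_{\max}^2-4\sqrt{r\beta m}\,\sigma_{\max})/(qm)$. If one of these rates is positive, then $r<1$ and $\psi$ exceeds that rate. So Theorem~\ref{thm:general} implies~\eqref{eq:CHP}, with $\zeta$ replaced by zero.
\end{remark}

The condition $\varphi>0$ forces $\beta<\frac14(\sigma_{\min}(A)/\sigma_{\max}(A))^4$. Our second result replaces it by a one-dimensional condition in which the matrix does not appear.

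\begin{theorem}\label{thm:drift}
Let $0<q<1-\beta$ and $\delta>0$. Call $\vc\in\R^m$ \emph{admissible} if $\Delta_q(\mu_\vc,s)\le-\delta$ for all $s>0$. There is a constant $C=C(q,\beta,\delta)$ with the following property. Let Assumption~\ref{ass:gauss} hold with $m\ge Cn$ and $\|\Sigma\|\le1/C$, and suppose that either
\begin{enumerate}[label=(\roman*)]
\item the corruption has random indices, and each $\vc^{(k)}$ is admissible with conditional probability at least $1-1/C$; or
\item it comes from a list of at most $e^{m/C}$ admissible vectors.
\end{enumerate}
Then, with probability at least $1-C/m$ over $A$, for every $\vx^{(0)}$ and every $k\ge0$,
\begin{equation}\label{eq:main}
\E\|\ve^{(k+1)}\|^2\le\Big(1-\frac{p\delta\lambda}{4q}\Big)^{k+1}\|\ve^{(0)}\|^2+Cp\sum_{j=0}^k\Big(1-\frac{p\delta\lambda}{4q}\Big)^{k-j}\E\tau_j^2 .
\end{equation}
Here $\tau_j$ is the $(\lfloor m/C\rfloor+1)$-th largest of the numbers $|n^{(j)}_i|$, and expectations are conditional on $A$.
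\end{theorem}

\begin{remark}
The hypothesis on $\Sigma$ asks only that its effective rank exceed a constant. Its condition number is unrestricted.

If $\Sigma=I/n$ and $\tau_j\le\tau$, the horizon in~\eqref{eq:main} is $O(n\tau^2)$, and this order is optimal for QRK. Indeed, if $\vc^{(k)}=\mathbf 0$ and all $|n_i^{(k)}|$ equal $\tau$, then~\eqref{eq:step} below gives $\E\|\ve^{(k+1)}\|^2\ge(1-p\sigma_{\max}^2/\ell)\E\|\ve^{(k)}\|^2+p\tau^2$. The fixed point of this recursion is $\ell\tau^2/\sigma^2_{\max}$, which has order $qn\tau^2$.
\end{remark}

Our main result identifies the corruption level at which convergence at this rate ends.

\begin{theorem}\label{thm:threshold}
Let $\nu$ be any probability law on $\R\setminus\{0\}$. Let Assumption~\ref{ass:gauss} hold, and let the corruption be $(\nu,\beta)$-random.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\beta<\beta^*(\nu)$. Put $\varepsilon=\frac12(1-\beta/\beta^*(\nu))$ and let $0<q\le\varepsilon^{3/2}/3$. There is $C=C(q,\beta,\varepsilon)$ such that, if $m\ge Cn$ and $\|\Sigma\|\le1/C$, then with probability at least $1-C/m$ the bound~\eqref{eq:main} holds for all $\vx^{(0)}$ and $k$, with $\delta=\varepsilon q^3/4$. In the static case this probability is over $A$ and the corruption, and the expectations are conditional on both.
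\item Suppose that $\beta>\beta^*(\nu)$, and let $q\in(0,1)$ be arbitrary. There are $s_+,C>0$, depending only on $\nu,\beta,q$, with the following property. If $\Sigma=I/n$, $n\ge C$, $m\ge Cn$, there is no noise, and $\|\ve^{(0)}\|\ge s_+\sqrt n$, then
\[
\Prob\Big(\|\ve^{(k)}\|\ge\tfrac12s_+\sqrt n\ \text{ for all }k\le e^{\sqrt n/C}\Big)\ge1-\frac Cn .
\]
\end{enumerate}
\end{theorem}

For isotropic noiseless systems, the number of iterations needed to reduce the error by a fixed factor therefore jumps from $O(n)$ to $\exp(\Omega(\sqrt n))$ at $\beta^*(\nu)$. Theorems~\ref{thm:drift} and~\ref{thm:threshold} drop the customary requirement $q>\beta$, which together with $q<1-\beta$ would exclude $\beta\ge1/2$. The corollary below gives concrete cases.

\begin{corollary}\label{cor:values}
Let $\beta_0=1/(1+4e^{-5/4})=0.4659\ldots$
\begin{enumerate}[label=(\alph*)]
\item Let $\beta<\beta_0$, $\varepsilon=1-\beta/\beta_0$ and $q\le\varepsilon^{3/2}/3$. Every vector with at most $\beta m$ nonzero entries is admissible with $\delta=\varepsilon q^3/4$. Thus Theorem~\ref{thm:drift} applies whatever the corruption values are. The constant $\beta_0$ is optimal, since $\beta^*(\nu)=\beta_0$ when $\nu$ is a point mass.
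\item If $\nu$ is a centered Gaussian law, then $\beta^*(\nu)=1/(1+4\cdot6^{-3/2})=0.7860\ldots$
\item If $\nu$ is the law of the square of a uniform variable on $(0,1)$, then $\beta^*(\nu)=1$.
\item For the median, $q=1/2$, every vector with at most $m/3$ nonzero entries is admissible with an absolute constant $\delta>0$.
\end{enumerate}
\end{corollary}

\section{Theoretical Results}\label{sec:theory}
Section~\ref{subsec:general} records the one-step identity and proves Theorem~\ref{thm:general}. Section~\ref{subsec:drift} compares one step of QRK with the drift $\Delta_q$ and proves Theorem~\ref{thm:drift}. Section~\ref{subsec:sign} determines the sign of the drift. Theorem~\ref{thm:threshold} and its corollary follow in Sections~\ref{subsec:threshold} and~\ref{subsec:cor}.

\subsection{Proof of Theorem~\ref{thm:general}}\label{subsec:general}
Fix an iteration and drop the superscript $k$. Put $\vy=A\ve$, so that $\vu=\vy-\vn-\vc$, and put $Q_k=\max_{i\in B_k}|u_i|$. Projecting onto row $i$ changes $\|\ve\|^2$ by
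\[
u_i^2-2u_iy_i=(n_i+c_i)^2-y_i^2 .
\]
Each $i\in B_k$ is used with probability $p/\ell$. Averaging over the sampled row gives
\begin{equation}\label{eq:step}
\E_i\|\ve^{(k+1)}\|^2=\|\ve^{(k)}\|^2+\frac{pm}{\ell}W_k,\qquad W_k:=\frac1m\sum_{i\in B_k}(u_i^2-2u_iy_i).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The set $B_k\setminus C_k$ has at least $\lfloor(q-\beta)m\rfloor$ elements. Its contribution to $mW_k$ is therefore at most
\begin{equation}\label{eq:clean}
\|\vn_{B_k\setminus C_k}\|^2-\sigma^2_{q-\beta,\min}(A)\|\ve\|^2 .
\end{equation}
Let $S=B_k\cap C_k$ and $R=[m]\setminus(B_k\cup C_k)$. As in~\cite[Lemma 1]{Ste}, we bound $Q_k$ using the rejected clean rows. Since $m-\ell>|C_k|\ge|S|$,
\[
\frac{|S|}{|R|}=\frac{|S|}{m-\ell-|C_k|+|S|}\le\frac{|C_k|}{m-\ell}\le\rho^2:=\frac\beta{1-q}<1 .
\]
Put $a=\|\vy_S\|$, $b=\|\vy_R\|$ and $\eta=\|\vn_R\|$. We have $Q_k\le|y_i-n_i|$ for $i\in R$, so $\sqrt{|S|}\,Q_k\le\rho(b+\eta)$. By Cauchy--Schwarz, $S$ contributes at most
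\[
2\rho a(b+\eta)+\rho^2(b+\eta)^2=2\rho ab+\rho^2b^2+2\rho\eta(a+\rho b)+\rho^2\eta^2 .
\]
Now use $2\rho\eta(a+\rho b)\le(1-\rho^2)\eta^2+\rho^2(a+\rho b)^2/(1-\rho^2)$ and $r=\rho^2/(1-\rho^2)$. The contribution of $S$ is then at most
\[
\eta^2+\frac{2\rho ab+\rho^2(a^2+b^2)}{1-\rho^2}=\eta^2+2\sqrt{r(1+r)}\,ab+r(a^2+b^2).
\]
The sets $S$ and $R$ are disjoint, so $2ab\le a^2+b^2\le\sigma^2_{\max}(A)\|\ve\|^2$. The rows have unit norm, so also $2ab\le2\sqrt{\beta m}\,\sigma_{\max}(A)\|\ve\|^2$. Adding~\eqref{eq:clean} gives $mW_k\le\|\vn\|^2-\ell\psi\|\ve\|^2$. Since $0<p\psi\le1$, we may insert this in~\eqref{eq:step} and iterate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:drift}}\label{subsec:drift}
The iterate depends on $A$, so we need estimates that hold for all error vectors at once. For $\ve\ne\mathbf0$ define
\begin{equation}\label{eq:sv}
s=\|\Sigma^{1/2}\ve\|,\qquad v_i=\langle\vg_i,\Sigma^{1/2}\ve\rangle/s,\qquad d_i=1/\|\Sigma^{1/2}\vg_i\|,
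\end{equation}
so that $y_i=sd_iv_i$. We measure how far $\vv$ is from being Gaussian and independent of $\vc$ by
\[
\disc(\vv,\vc)=\sup_{a,b\in\R}\Big|\frac1m\sum_{i=1}^m\big(\one\{v_i\le a\}-\Phi(a)\big)\one\{c_i\le b\}\Big| .
\]
This quantity is unchanged when $\vc$ is multiplied by a positive number. One bound on it therefore serves at every scale of the error.

\begin{lemma}\label{lem:matrix}
For each $\xi\in(0,1)$ there is $C_1$ such that the following hold under Assumption~\ref{ass:gauss} when $m\ge C_1n$ and $\|\Sigma\|\le1/C_1$.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-C_1/m$, every $\ve\neq\mathbf0$ satisfies $\|\vv\|\le3\sqrt m$ and $\|\vy/s-\vv\|_1\le\xi m$. In particular, $\|\vy\|_1\le4ms$.
\item For each fixed $\vc$, with probability at least $1-e^{-2m/C_1}$, every $\ve\ne\mathbf0$ satisfies $\disc(\vv,\vc)\le\xi$.
\item Let $\vv$ be fixed with $\disc(\vv,\mathbf0)\le\xi$, and let $\vc$ have a permutation-invariant law. Then $\Prob(\disc(\vv,\vc)>2\xi)\le2m^2e^{-2\xi^2m}$.
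\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix with rows $\vg_i$ has norm at most $3\sqrt m$, except with probability exponentially small in $m$~\cite[Corollary 7.3.3]{Ver}. This bounds $\|\vv\|$. By Cauchy--Schwarz, it remains to show that $\sum_i(d_i-1)^2\le\xi^2m/9$.

The variable $X=d_1^{-2}$ has mean $1$ and variance $2\trace\Sigma^2\le2\|\Sigma\|$. We may assume that the eigenvalues $\lambda_j$ of $\Sigma$ are at most $1/6$. Concavity gives $\log(1+2t\lambda_j)\ge6\lambda_j\log(1+t/3)$ for $t\ge0$, and hence
\[
\E d_1^4=\int_0^\infty t\,\E e^{-tX}dt=\int_0^\infty t\prod_j(1+2t\lambda_j)^{-1/2}dt\le\int_0^\infty\frac{t\,dt}{(1+t/3)^3}=\frac92 .
\]
Thus $\E(d_1-1)^4\le11/2$. Since $(d_1-1)^2\le|1-X|\max(d_1^2,1)$, we also have $\E(d_1-1)^2\le\sqrt{11\|\Sigma\|}$. This is at most $\xi^2/18$ for large $C_1$, and Chebyshev's inequality finishes the proof.

(b) As $b$ varies, $I=\{i:c_i\le b\}$ takes at most $m$ nonempty values. The condition $v_i\le a$ says that $\vg_i$ lies in a half-space of Gaussian measure $\Phi(a)$. Half-spaces have VC dimension $n+1$. Apply the Vapnik--Chervonenkis inequality~\cite[Theorem 12.5]{DGL} to $(\vg_i)_{i\in I}$ with deviation $\xi m/|I|$, and sum over $I$. The failure probability is at most
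\[
8m\Big(\frac{em}{n+1}\Big)^{n+1}e^{-\xi^2m/32},
\]
which is at most $e^{-2m/C_1}$ when $C_1$ is large and $m\ge C_1n$.

(c) Condition on the multiset of entries of $\vc$. Each set $I$ above is then a uniformly random subset of its size. The count $|\{i\in I:v_i\le a\}|$ is hypergeometric, with mean within $\xi m$ of $|I|\Phi(a)$. By Hoeffding's inequality for sampling without replacement~\cite{Hoe}, it differs from its mean by more than $\xi m$ with probability at most $2e^{-2\xi^2m}$. There are at most $m^2$ nontrivial counts.
\end{proof}

Next we show that the drift is stable under weak convergence. We allow infinite values because the corruption may be much larger than the current error.

\begin{lemma}\label{lem:weak}
Let $Z$ take values in $[-\infty,\infty]$, be independent of $g$, and be finite with probability greater than $q$. Put $U=g-Z$, and let $Q$ solve $\Prob(|U|\le Q)=q$. Suppose that $(Y_j,U_j)\to(g,U)$ in law on $\R\times[-\infty,\infty]$, and that the $Y_j$ are uniformly integrable. Let $E_j$ be events with $\Prob(E_j)\to q$ and $\{|U_j|<x_j\}\subset E_j\subset\{|U_j|\le x_j\}$ for some numbers $x_j$. Then
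\[
\E\big[(U_j^2-2U_jY_j)\one_{E_j}\big]\to\E\big[(U^2-2Ug)\one\{|U|\le Q\}\big].
\]
In particular, $\Delta_q(\mu,s)$ is jointly continuous in $s>0$ and in $\mu$ under weak convergence.
\end{lemma}

\begin{proof}
The function $x\mapsto\Prob(|U|\le x)$ is continuous and strictly increasing on $[0,\infty)$, from $0$ to a limit above $q$. So $Q$ is well defined and $x_j\to Q$. It follows that $E_j$ and $\{|U_j|\le Q\}$ differ by an event whose probability tends to zero. On that event $|U_j^2-2U_jY_j|$ is at most a constant times $1+|Y_j|$. By uniform integrability, we may replace $E_j$ by $\{|U_j|\le Q\}$.

The function $(y,u)\mapsto(u^2-2uy)\one\{|u|\le Q\}$ is almost surely continuous under the limit law, and is bounded in magnitude by $Q^2+2Q|y|$. Its expectations therefore converge. For the last claim, note that $U^2-2Ug=Z^2-g^2$ when $Z$ is finite.
\end{proof}

\begin{lemma}\label{lem:transfer}
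For $q,\delta\in(0,1)$ there is $\xi\in(0,1)$ with the following property. Let $m\ge1/\xi$ and $s>0$, and let $\vv,\vy,\vn,\vc\in\R^m$ satisfy
\begin{gather*}
\|\vv\|\le3\sqrt m,\qquad\|\vy/s-\vv\|_1\le\xi m,\qquad\disc(\vv,\vc)\le2\xi,\\
|\{i:|n_i|>\xi s\}|\le\xi m,\qquad\mu_\vc([-s/\delta,s/\delta])\ge q+\delta .
\end{gather*}
If $B$ indexes $\lfloor qm\rfloor$ entries of $\vu=\vy-\vn-\vc$ of smallest magnitude, then
\[
\Big|\frac1m\sum_{i\in B}(u_i^2-2u_iy_i)-s^2\Delta_q(\mu_\vc,s)\Big|\le\frac{\delta s^2}2 .
\]
\end{lemma}

\begin{proof}
By scaling, take $s=1$. Suppose that there is a counterexample for each term of a sequence $\xi_j\to0$. Let $(V_j,Y_j,Z_j,U_j)$ be the entries of $(\vv,\vy,\vc,\vu)$ in the $j$th counterexample at a uniformly random index. Passing to a subsequence, $Z_j$ converges in law on the compact space $[-\infty,\infty]$ to some $Z$, which we take independent of $g$. Since $[-1/\delta,1/\delta]$ is closed, $\Prob(|Z|\le1/\delta)\ge q+\delta$.

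The discrepancy bound gives $(V_j,Z_j)\to(g,Z)$ in law. We have $\E|Y_j-V_j|\to0$, and the noise entry tends to zero in probability. Hence $(Y_j,U_j)\to(g,g-Z)$ in law. The $Y_j$ are uniformly integrable because $\E V_j^2\le9$.

Apply Lemma~\ref{lem:weak} to $(Y_j,U_j)$, with $E_j$ the event that the index lies in $B$. Apply it again to $(g,g-Z_j)$ with $g$ independent of $Z_j$. The two quantities in the statement then have the same limit, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
Put $\omega=(1-q-\beta)/2$. Take $\xi\le\omega$ from Lemma~\ref{lem:transfer}, applied with $\min(\delta,\omega)$ in place of $\delta$. Its last hypothesis holds for every $s$, since $\mu_\vc(\{0\})\ge1-\beta$. Take $C_1$ from Lemma~\ref{lem:matrix}, and let $C\ge\max(2C_1,1/\xi)$ be large.

Fix $A$ for which Lemma~\ref{lem:matrix}(a) holds, and for which Lemma~\ref{lem:matrix}(b) holds with $\vc=\mathbf0$ in case (i), or with every vector of the list in case (ii). This excludes probability at most $C_1/m+e^{-m/C_1}\le C/m$.

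Consider iteration $k$, with $s$ and $\vv$ as in~\eqref{eq:sv} and $\tau=\tau_k$. At most $\omega m$ indices have $|y_i|>4s/\omega$, at most $\omega m$ have $|n_i|>\tau$, and at most $\beta m$ are corrupted. At least $qm$ indices remain, so $Q_k\le4s/\omega+\tau$. Therefore
\begin{equation}\label{eq:crude}
W_k\le Q_k^2+8Q_ks\le C_0(s^2+\tau^2)
\end{equation}
with $C_0=C_0(\omega)$. This holds for every corruption, and also when $s=0$.

For $s>0$, let $\mathcal G$ be the event that $\vc^{(k)}$ is admissible and $\disc(\vv,\vc^{(k)})\le2\xi$. In case (ii) it always occurs. In case (i), $\vv$ is determined by the past, so Lemma~\ref{lem:matrix}(c) gives
\[
\Prob(\mathcal G^c\mid\text{past})\le\frac1C+2m^2e^{-2\xi^2m}\le\frac{\delta}{4(C_0+\delta)}
\]
for large $C$. If $\mathcal G$ occurs and $\tau\le\xi s$, Lemma~\ref{lem:transfer} gives $W_k\le-\delta s^2/2$. Otherwise we use~\eqref{eq:crude}. In all cases,
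\[
W_k\le-\frac{\delta s^2}2+(C_0+\delta)\big(s^2\one_{\mathcal G^c}+(1+\xi^{-2})\tau^2\big).
\]
Hence $\E[W_k\mid\text{past}]\le-\delta s^2/4+C_2\E[\tau^2\mid\text{past}]$, where $C_2=(C_0+\delta)(1+\xi^{-2})$.

We have $s^2\ge\lambda\|\ve^{(k)}\|^2$ and $1/q\le m/\ell\le2/q$. Thus~\eqref{eq:step} yields
\[
\E\|\ve^{(k+1)}\|^2\le\Big(1-\frac{p\delta\lambda}{4q}\Big)\E\|\ve^{(k)}\|^2+\frac{2C_2p}q\,\E\tau_k^2 .
\]
For large $C$ we have $C\ge2C_2/q$, and the first coefficient is positive because $\lambda\le1/C$. Iterating gives~\eqref{eq:main}.
\end{proof}

\subsection{The sign of the drift}\label{subsec:sign}
We now regard the variance $t=s^2$ and the acceptance level $Q$ as separate variables. For $Z\sim\mu$, define
\[
D(t,Q)=\E\big[(Z^2-tg^2)\one\{|\sqrt t\,g-Z|\le Q\}\big],
\]
so that $s^2\Delta_q(\mu,s)=D(s^2,Q_q(\mu,s))$. Let $\gamma_t$ be the $\mathcal N(0,t)$ density, and let
\[
f(t,u)=\tfrac12\E\big[\gamma_t(u+Z)+\gamma_t(u-Z)\big]
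\]
be the symmetrized density of $\sqrt t\,g-Z$. For $t>0$ it is smooth, positive and even in $u$, and it satisfies $\partial_tf=\frac12f''$. Primes denote derivatives in $u$.

If $y=u+Z$, then $Z^2-y^2=u^2-2uy$ and $y\gamma_t(y)=-t\gamma_t'(y)$. This gives the first identity below, and $\gamma''(x)=(x^2-1)\gamma(x)$ gives the second:
\begin{equation}\label{eq:D}
D(t,Q)=2\int_0^Q\big(u^2f+2tuf'\big)\,du,\qquad f(t,0)+2tf''(t,0)=\frac{\gamma(0)}{\sqrt t}\Lambda(\mu,\sqrt t).
\end{equation}
So $\Lambda$ decides the sign of the drift when $Q$ is small. The next lemma makes this quantitative.

\begin{lemma}\label{lem:smallq}
Let $0<\varepsilon\le1$. If $\Lambda(\mu,s)\le-\varepsilon$ and $q\le\varepsilon^{3/2}/3$, then $\Delta_q(\mu,s)\le-\varepsilon q^3/4$.
\end{lemma}

\begin{proof}
Take $s=1$, and write $f(u)=f(1,u)$ and $Q=Q_q(\mu,1)$. Since $H(x)\ge-e^{-x^2/2}$, we have $\E e^{-Z^2/2}\ge\varepsilon$. Hence
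\[
f(u)=\gamma(u)\,\E\big[e^{-Z^2/2}\cosh(uZ)\big]\ge\varepsilon\gamma(u).
\]
It follows that $2\int_0^{\sqrt{\varepsilon/2}}f\ge\sqrt2\,\gamma(0)e^{-1/4}\varepsilon^{3/2}>q$, so $Q^2\le\varepsilon/2$. Also $f\le\gamma(0)$, so $Q\ge q/(2\gamma(0))$.

Fourier inversion gives $|\gamma^{(j)}|\le\gamma(0)\E|g|^j$. Thus $|f''|\le\gamma(0)$ and $|f''''|\le3\gamma(0)$. Since $f$ is even, Taylor's theorem and~\eqref{eq:D} give
\[
u^2f(u)+2uf'(u)\le\gamma(0)\big(\Lambda(\mu,1)u^2+\tfrac32u^4\big).
\]
Integrating, we obtain
\[
\Delta_q(\mu,1)\le\tfrac23\gamma(0)Q^3\big(-\varepsilon+\tfrac9{10}Q^2\big)\le-\tfrac13\gamma(0)\varepsilon Q^3\le-\frac\pi{12}\varepsilon q^3\le-\frac{\varepsilon q^3}4 .\qedhere
\]
\end{proof}

The following proposition is the key to the converse. It shows that no quantile can succeed where the small ones fail.

\begin{proposition}\label{prop:max}
Let $\mu=(1-\beta)\delta_0+\beta\nu$ with $\nu(\{0\})=0$, and let $0<q<1$. Suppose that $\Delta_q(\mu,s)\le0$ for all $s>0$. Then $\Delta_{q'}(\mu,s)\le0$ for all $0<q'<q$ and $s>0$, and $\Lambda(\mu,s)\le0$ for all $s>0$.
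\end{proposition}

\begin{proof}
Write $\bar Q(t)=Q_q(\mu,\sqrt t)$. This is a positive continuous function of $t>0$.

\emph{Step 1: $q\le1-\beta$.} Otherwise there is $z_0>0$ with $\Prob(|Z|<z_0)<q$. Then $D(t,\bar Q(t))\ge z_0^2\,(q-\Prob(|Z|<z_0))-t$, which is positive for small $t$. This contradicts the hypothesis.

\emph{Step 2: there is $t_0>0$ such that $D(t,Q)\le0$ for $t\le t_0$ and $0<Q\le\bar Q(t)$.} Define
\begin{equation}\label{eq:K}
K(w,x)=\E\big[(w^2-g^2)\one\{|g-w|\le x\}\big]=\int_{-x}^x\big(u^2\gamma(u+w)+2u\gamma'(u+w)\big)du .
\end{equation}
With $s=\sqrt t$, $x=Q/s$ and $Z'\sim\nu$, we have
\[
D(t,Q)/t=(1-\beta)K(0,x)+\beta\,\E K(Z'/s,x).
\]
Put $\theta(x)=\Prob(|g|>x)$. Since $Q\le\bar Q(t)$ and $q\le1-\beta$,
\[
\Prob(Z\ne0,\ |g-Z/s|\le x)\le q-(1-\beta)(1-\theta(x))\le\theta(x).
\]
On this event $(Z/s)^2-g^2\le x^2+2x|g|$. Hence $\beta\,\E K(Z'/s,x)\le x^2\theta(x)+2x\sqrt{\theta(x)}$. As $x\to\infty$ this bound tends to $0$, while $K(0,x)\to-1$. So there is $L$, independent of $t$, such that $D(t,Q)\le0$ when $x\ge L$.

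For $x\le L$ we have $K(0,x)\le-\frac23x^3\gamma(L)$. In~\eqref{eq:K} we may replace $\gamma'(u+w)$ by $\gamma'(u+w)-\gamma'(w)$, and therefore
\[
|K(w,x)|\le\tfrac23x^3h(w),\qquad h(w)=\max_{|u|\le L}\gamma(u+w)+2\max_{|u|\le L}|\gamma''(u+w)| .
\]
The function $h$ is bounded and vanishes at infinity, so $\E h(Z'/s)\to0$ as $s\to0$. This proves the claim.

\emph{Step 3: a differential inequality.} Put $F=\int_0^Qf\,du$, $M=\int_0^Qu^2f\,du$ and $d=D/2$. Below, $f$ and its derivatives are evaluated at $(t,Q)$. Integrating by parts in~\eqref{eq:D} gives
\[
d=M+2t(Qf-F).
\]
The heat equation and $f'(t,0)=0$ give $\partial_tF=\frac12f'$ and $\partial_tM=\frac12Q^2f'-Qf+F$. Therefore
\begin{align*}
\partial_td&=\tfrac12Q^2f'+Qf-F+tQf''-tf',\\
\partial_Qd&=Q^2f+2tQf',\\
\tfrac12\partial_Q^2d&=Qf+\tfrac12Q^2f'+tf'+tQf''.
\end{align*}
Combining these, we find
\[
\partial_td-\tfrac12\partial_Q^2d+\frac1Q\partial_Qd=Qf-F=\frac{d-M}{2t}.
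\]
Set $V=t^{-1/2}Q^{-3}d$. The last identity becomes
\begin{equation}\label{eq:pde}
\partial_tV-\frac12\Big(\partial_Q^2V+\frac4Q\partial_QV\Big)=-\frac{M}{2t^{3/2}Q^3}<0\qquad(Q>0).
\end{equation}
The operator in parentheses is the radial Laplacian in $\R^5$. By~\eqref{eq:D},
\[
V(t,Q)=t^{-1/2}\int_0^1a^2\Big(f(t,aQ)+2t\int_0^1f''(t,abQ)\,db\Big)da .
\]
So $V$ extends to a smooth function on $(0,\infty)\times\R$ that is even in $Q$, and
\begin{equation}\label{eq:axis}
V(t,0)=\frac{\gamma(0)}{3t}\Lambda(\mu,\sqrt t).
\end{equation}
Letting $Q\to0$ in~\eqref{eq:pde} gives
\begin{equation}\label{eq:pde0}
\partial_tV(t,0)-\tfrac52\partial_Q^2V(t,0)=-\frac{f(t,0)}{6t^{3/2}}<0 .
\end{equation}

\emph{Step 4: the maximum principle.} Fix $t_1>t_0$. Suppose that $V$ has a positive maximum on the compact set $\{t_0\le t\le t_1,\ |Q|\le\bar Q(t)\}$. By evenness it is attained at a point $(t,Q)$ with $Q\ge0$. Step 2 gives $t>t_0$, and the hypothesis gives $Q<\bar Q(t)$. At such a point $\partial_QV=0$ and $\partial_Q^2V\le0$. Also $\partial_tV\ge0$, because $(t',Q)$ lies in the set for $t'$ slightly below $t$. This contradicts~\eqref{eq:pde} or~\eqref{eq:pde0}.

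Hence $V(t,Q)\le0$ for all $t>0$ and $|Q|\le\bar Q(t)$. The first conclusion follows because $Q_{q'}(\mu,s)<Q_q(\mu,s)$, and the second follows from~\eqref{eq:axis}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{subsec:threshold}
Let $\mu=(1-\beta)\delta_0+\beta\nu$. Since $H(0)=-1$,
\begin{equation}\label{eq:sup}
\sup_{s>0}\Lambda(\mu,s)=-(1-\beta)+\beta\sup_{s>0}\Lambda(\nu,s)=\frac\beta{\beta^*(\nu)}-1 .
\end{equation}
Let $\vc$ be a $(\nu,\beta)$-random vector. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas}, applied to its nonzero entries, gives
\begin{equation}\label{eq:DKW}
\Prob\big(d_K(\mu_\vc,\mu)>x+1/m\big)\le2e^{-2mx^2}\qquad(x>0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
On $[0,\infty)$, the even function $H$ increases from $-1$ to its maximum $4e^{-5/4}$ at $x^2=5/2$, and then decreases to $0$. Its total variation on $\R$ is therefore less than $7$. Integration by parts gives $|\Lambda(\mu_\vc,s)-\Lambda(\mu,s)|\le7d_K(\mu_\vc,\mu)$ for all $s$.

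The supremum in~\eqref{eq:sup} equals $-2\varepsilon$. If $m\ge56/\varepsilon$, then~\eqref{eq:DKW} with $x=\varepsilon/8$ shows that $\sup_s\Lambda(\mu_\vc,s)\le-\varepsilon$ with probability at least $1-2e^{-m\varepsilon^2/32}$. On that event, $\vc$ is admissible with $\delta=\varepsilon q^3/4$ by Lemma~\ref{lem:smallq}. Also $q<\varepsilon<1-\beta$. If the corruption is redrawn, apply case (i) of Theorem~\ref{thm:drift}. If it is static, condition on it and apply case (ii) with a list of size one.
\end{proof}

For part (b), we turn a positive drift into a lower bound on a hitting time. The exponential supermartingale used for this is standard; see Hajek~\cite{Haj}.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
The supremum in~\eqref{eq:sup} is now positive. By Proposition~\ref{prop:max}, there is $s_+>0$ with $\Delta_q(\mu,s_+)>0$. By Lemma~\ref{lem:weak}, we can choose a small $\delta\in(0,1)$ and $s_-\in(s_+/2,s_+)$ such that $d_K(\mu',\mu)\le\delta$ implies
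\[
\Delta_q(\mu',s)\ge\delta\quad\text{for }s_-\le s\le s_+,\qquad\mu'([-s/\delta,s/\delta])\ge q+\delta\quad\text{for }s\ge s_- .
\]
Take $\xi$ from Lemma~\ref{lem:transfer}. Put $s_\circ=(s_-+s_+)/2$ and $T=\lceil e^{\sqrt n/C}\rceil$, where $C$ is large. Constants implied by $O(\cdot)$ depend only on $\nu,\beta,q$.

With probability $1-O(1/m)$, all of the following hold:
\begin{itemize}
\item the conclusion of Lemma~\ref{lem:matrix}(a);
\item for each $k<T$, the conclusion of Lemma~\ref{lem:matrix}(b) for $\vc^{(k)}$, and $d_K(\mu_{\vc^{(k)}},\mu)\le\delta$;
\item $\|A\|^2=O(m/n)$.
\end{itemize}
The second item follows from~\eqref{eq:DKW} and a union bound, since the corruptions are independent of $A$. The third is~\cite[Theorems 3.4.6 and 4.6.1]{Ver}. Fix such a matrix and such corruptions, so that only the row choices remain random. Write $s_k=\|\ve^{(k)}\|/\sqrt n$, in agreement with~\eqref{eq:sv}.

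Suppose that $k<T$ and $s_k\ge s_-$. At least $(q+\delta)m$ indices have $|c_i|\le s_k/\delta$, and at most $\delta m$ have $|y_i|>4s_k/\delta$. So $Q_k\le5s_k/\delta$. A step has length at most $Q_k$, and hence for large $n$,
\begin{equation}\label{eq:nojump}
s_k>s_+\quad\Longrightarrow\quad s_{k+1}\ge s_k\Big(1-\frac5{\delta\sqrt n}\Big)\ge s_\circ .
\end{equation}

Suppose next that $s_-\le s_k\le s_+$, and put $X=\|\ve^{(k+1)}\|^2-\|\ve^{(k)}\|^2$. Since $pm/\ell\ge1$, Lemma~\ref{lem:transfer} and~\eqref{eq:step} give $\E_iX\ge\delta s_-^2/2$. Since $|y_i|\le s_+\sqrt n$ and $\|\vy\|^2=O(m)$, we also have
\[
|X|=O(\sqrt n),\qquad\E_iX^2\le\frac1\ell\sum_{i\in B_k}(2Q_k^4+8Q_k^2y_i^2)=O(1).
\]
Taylor's theorem now gives, for large $n$,
\begin{equation}\label{eq:super}
\E_ie^{-X/\sqrt n}\le1-\frac{\delta s_-^2}{2\sqrt n}+O\Big(\frac1n\Big)\le1 .
\end{equation}

Let $J_k=\exp(-\sqrt n\,s_k^2)$, and let $\kappa$ be the first $k$ with $s_k<s_-$. By~\eqref{eq:nojump} and~\eqref{eq:super}, we have $\E_iJ_{k+1}\le J_k+e^{-\sqrt ns_\circ^2}$ for $k<\min(\kappa,T)$. Also $J_0\le e^{-\sqrt ns_\circ^2}$. Therefore
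\[
\Prob(\kappa\le T)\,e^{-\sqrt ns_-^2}\le\E J_{\min(\kappa,T)}\le(T+1)e^{-\sqrt ns_\circ^2}.
\]
If $1/C\le(s_\circ^2-s_-^2)/2$, this gives $\Prob(\kappa\le T)=O(1/n)$. Since $s_->s_+/2$, the proof is complete.
\end{proof}

\begin{remark}
The hypothesis $\beta>\beta^*(\nu)$ was used only to find a scale with positive drift. So for each fixed $q$, QRK stalls whenever $\Delta_q(\mu,s)>0$ for some $s$. In this sense the condition of Theorem~\ref{thm:drift} is sharp at every quantile.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:values}}\label{subsec:cor}

\begin{proof}[Proof of (a)]
We have $H(0)=-1$ and $\max H=4e^{-5/4}$. If $\vc$ has at most $\beta m$ nonzero entries, then $\Lambda(\mu_\vc,s)\le-(1-\beta)+4e^{-5/4}\beta=-\varepsilon$ for all $s$. Lemma~\ref{lem:smallq} gives admissibility, and $q<\varepsilon<1-\beta$. If $\nu$ is a point mass, then $\sup_s\Lambda(\nu,s)=\max H$, so $\beta^*(\nu)=\beta_0$.
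\end{proof}

\begin{proof}[Proof of (b)]
Let $\nu=\mathcal N(0,\sigma^2)$ and $v=1+\sigma^2/s^2$. Gaussian integration gives
\[
\Lambda(\nu,s)=2(v-1)v^{-3/2}-v^{-1/2}=(v-2)v^{-3/2}.
\]
Over $v>1$ this is largest at $v=6$, where it equals $4\cdot6^{-3/2}$.
\end{proof}

\begin{proof}[Proof of (c)]
The density of $\nu$ is $\frac12x^{-1/2}$ on $(0,1)$, and $\frac12x^{-1/2}H(x)$ is the derivative of $-x^{1/2}e^{-x^2/2}$. Hence
\[
\Lambda(\nu,s)=s^{1/2}\int_0^{1/s}\tfrac12x^{-1/2}H(x)\,dx=-e^{-1/(2s^2)},
\]
whose supremum is $0$.
\end{proof}

\begin{proof}[Proof of (d)]
By scaling, take $s=1$, and put $x=Q_{1/2}(\mu_\vc,1)$. From $\frac23\Prob(|g|\le x)\le\frac12$ we get $x^2\le4/3$. As in Lemma~\ref{lem:smallq}, $x\ge1/(4\gamma(0))$. Symmetrizing~\eqref{eq:K} gives
\[
K(w,x)=2\int_0^xu^2\gamma(u)\,\chi(w,u)\,du,\qquad\chi(w,u)=e^{-w^2/2}\Big(2w^2\frac{\sinh(wu)}{wu}-\cosh(wu)\Big).
\]
Put $a=1-u^2/3\in[5/9,1]$. Since $\sinh(z)/z\le\min(\cosh z,e^{z^2/6})$,
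\[
\chi(w,u)\le\max(2w^2-1,0)\,e^{-aw^2/2}\le\frac4ae^{-1-a/4}\le1.15+0.87u^2 .
\]
The last inequality holds at $u^2=0$ and at $u^2=4/3$, and between them by convexity in $a$.

Since $\gamma$ decreases on $[0,x]$, the mean of $u^2$ under the weight $u^2\gamma(u)$ is at most $3x^2/5\le0.8$. Hence $K(w,x)\le1.85\,|K(0,x)|$ for every $w$, and
\[
\Delta_{1/2}(\mu_\vc,1)\le\Big(-\frac23+\frac{1.85}3\Big)|K(0,x)|=-\frac1{20}\E\big[g^2\one\{|g|\le x\}\big].
\]
The lower bound on $x$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have found the fraction of random corruption up to which QRK keeps the randomized Kaczmarz rate on tall Gaussian systems. It ranges from about $46.6\%$ to $100\%$ according to the law of the values, and it is the same for static and time-varying corruption. Below it, convergence needs no bound on the condition number and persists under adversarial noise. For general matrices, Theorem~\ref{thm:general} improves the hypothesis, the rate and the horizon of~\cite[Theorem 1.4]{CHP}.

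Several questions remain. The constant $C$ in Theorem~\ref{thm:drift} comes from a compactness argument and is not explicit. We do not treat the critical case $\beta=\beta^*(\nu)$, and Theorem~\ref{thm:threshold}(b) says nothing about later iterations. The thresholds also rely on the values being assigned to rows blindly. They do not cover an adversary who picks each value after seeing its row.

It would be interesting to know whether the same formula holds for the subsampled quantiles of~\cite{CCMW,BCCMNW}, and what replaces it for rows that are not Gaussian.

\end{document}
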